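# Two-Sided Linear Convergence Rates and a Small-Spread Nonlinear Theory for Projected-Dropout Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Huang, Mao and Wang proved that ensemble Kalman inversion with covariance inflation and projected dropout converges exponentially on linear problems. With $J$ particles in dimension $N$, their guaranteed rate is at most of order $J/N$ divided by the squared condition number. We strengthen this theorem without changing the algorithm.

For injective linear problems and isotropic Gaussian initial ensembles with $C\log N\le J-1\le N/4$, one deterministic formula bounds the true mean-square rate outside the ensemble subspace from both sides, with high probability. For a fixed step size and dropout rate, the bounds differ only by constants and an arbitrarily small relative change of the ensemble size. A tail sum of the spectrum takes the place of the largest singular value. For Bayesian linear problems with forward rank $1\le k<N$ and almost every initial ensemble with $J\le N$, the rate stays bounded below in the small-noise limit if and only if $J\ge k+2$.

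For smooth nonlinear maps with uniformly injective Jacobian and a Polyak–Łojasiewicz objective, and for sufficiently small step size and ensemble spread, we prove exponential convergence to an error floor that vanishes for zero-residual problems.

## 1. Introduction

Fitting a model to data often means minimizing

$$\Phi(\theta)=\tfrac12\big\|\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))\big\|^2,\qquad \theta\in\mathbb R^N,\tag{1}$$

where $\mathcal F$ can be evaluated but its derivatives are unavailable. Ensemble Kalman inversion (EKI) [2] does this with $J$ interacting particles. In its basic form, the particles collapse and never leave their initial affine span.

Che, Huang, Mao and Wang [1] address both defects with inflated projected-dropout ensemble adjustment Kalman inversion (IPD-EAKI). The method has a step size $\tau\in(0,1)$ and keeps each coordinate with probability $\lambda\in(0,1)$. For linear $\mathcal F$, their main theorem splits the error in two. The part represented by the initial ensemble decays like $(1-\tau)^n$. The mean square of the complementary part contracts by a factor $1-\beta_0$ per step, and their constant satisfies

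$$\beta_0\le \tau\lambda(1-\lambda)\,\frac{J-1}{N}\,\frac{\sigma_{\min}^2}{\sigma_{\max}^2}.\tag{2}$$

Here $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme positive singular values of the whitened forward matrix.

This leaves the true speed of the method undetermined. In particular, (2) tends to zero when a single observation becomes very accurate, whatever the ensemble size. The theorem also does not cover nonlinear maps.

### 1.1 Contributions

All results concern the iteration of [1].

1. For every linear problem and initial ensemble, we prove a contraction bound that is never worse than that of [1], and an exact convergence criterion. A converse bound holds when the forward map is injective on the ensemble subspace (Theorem 1).

2. Our main result treats injective linear maps and isotropic Gaussian ensembles with $C\log N\le J-1\le N/4$. With high probability, it determines the complementary rate up to constants and a small relative change of $J$ (Theorem 2). For example, for a convolution with $\sigma_i^2\asymp i^{-s}$, $s>1$, the rate has exact order $(J/N)^s$. This exceeds (2) by a factor of order $NJ^{s-1}$.

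3. For Bayesian linear problems with forward rank $1\le k<N$ and generic ensembles with $J\le N$, the rate is uniform in the noise level exactly when $J\ge k+2$ (Theorem 3).

4. Under smoothness, injectivity and Polyak–Łojasiewicz assumptions, a step condition, and a sufficiently small ensemble spread, the improved contraction bound carries over to nonlinear maps, up to an error floor (Theorem 4).

### 1.2 Literature Review

#### 1.2.1 Ensemble Kalman inversion beyond the initial subspace

The inflated dynamics originate in [3]. The algorithm studied here and the error splitting of Section 3.2 are due to [1], which is the closest work.

Liu, Reich and Tong [4] analyze a different dropout method, whose ensemble collapses, for smooth Polyak–Łojasiewicz objectives. Their rate is of order $J/N$, with constants that depend on the conditioning. Our nonlinear proof follows [4, 6] in comparing the Kalman step with a Gauss–Newton step. Latz, Leroy, Schillings and Weissmann [5] leave the subspace by adding noise. Their guaranteed rate for linear problems is at most of order $N^{-2}(\sigma_{\min}/\sigma_{\max})^4$.

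#### 1.2.2 Spectral tails in randomized solvers

Dereziński and Rebrova [8] showed that sketch-and-project [7] with Gaussian sketches converges at a rate governed by a spectral tail. Accelerated versions are faster still [9, 10], and we do not claim that IPD-EAKI outperforms them.

Those analyses do not apply here. IPD-EAKI draws its Gaussian matrix only once, refreshes a single mask shared by all particles, and damps the step with its own covariance. The answer also differs: its rate is not a function of the spectrum alone (Section 5.2). From this literature we borrow the Gaussian splitting argument of [11] and the notion of ridge leverage scores [14].

### 1.3 Organization

Section 2 fixes the setting and Section 3 recalls the method. Section 4 contains the theorems and proofs. Section 5 evaluates the bounds on examples, and Section 6 concludes.

## 2. Inverse Problem and Weighted Least Squares

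We absorb $\Sigma_\nu^{-1/2}$ into $\mathcal F$ and $x$, so that $\Sigma_\nu=I$, and put $\Phi^*=\inf\Phi$. In the linear case, $\mathcal F(\theta)=F\theta$, $H=F^TF$, and $m^*$ denotes a minimizer.

A Bayesian problem with linear forward model $\mathcal G$, noise covariance $\epsilon^2\Sigma_\eta\succ0$ and Gaussian prior covariance $\Sigma_0\succ0$ takes the form (1) once the prior is appended to the data. Then $F$ is injective and

$$H=\Sigma_0^{-1}+\epsilon^{-2}\mathcal G^T\Sigma_\eta^{-1}\mathcal G.\tag{3}$$

We write $\|z\|_M^2=z^TMz$, and $\operatorname{Diag}M$ for the diagonal part of $M$. Throughout,

$$v=\lambda(1-\lambda),\qquad t=\frac{\tau}{1-\tau},\qquad p=1-(1-\lambda)^N .$$

## 3. The Inflated Projected-Dropout Iteration

### 3.1 The algorithm

Let $m_n$ be the ensemble mean, let $Z_n$ have columns $(\theta_n^j-m_n)/\sqrt{J-1}$, and put $C_n=Z_nZ_n^T$. For an anomaly matrix $Z$, let $\mathcal Y(Z)$ have columns $\mathcal F(m_n+\sqrt{J-1}\,Ze_j)/\sqrt{J-1}$, with their average subtracted.

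The masks $R_n$ are independent diagonal matrices with independent Bernoulli($\lambda$) entries, conditioned on $R_n\neq0$. One iteration forms

$$\begin{gathered}\widehat Z=Z_n/\sqrt{1-\tau},\qquad \widehat Y=\mathcal Y(\widehat Z),\qquad \widetilde Y=\mathcal Y(R_n\widehat Z),\\ Z^a=[\widehat Z,\;R_n\widehat Z-\widehat Z\widehat Y^\dagger\widetilde Y],\qquad Y^a=[\widehat Y,\;\widetilde Y-\widehat Y\widehat Y^\dagger\widetilde Y],\end{gathered}\tag{4}$$

and updates

$$\begin{gathered}m_{n+1}=m_n+K_n(x-\mathcal F(m_n)),\qquad K_n=Z^aY^{aT}(Y^aY^{aT}+\tau^{-1}I)^{-1},\\ C_{n+1}=\widehat Z(I+\tau\widehat Y^T\widehat Y)^{-1}\widehat Z^T.\end{gathered}\tag{5}$$

The ensemble adjustment transform supplies centered anomalies $Z_{n+1}$ with this covariance. We need nothing else about it.

The subspace $\mathcal Q=\operatorname{Range}Z_n$ does not depend on $n$. Let $r\ge1$ be its dimension, let $Q$ be an orthonormal basis, and write $C_n=QD_nQ^T$. A coordinate $j$ is *covered* if $Q^Te_j\ne0$.

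### 3.2 Linear recursions

Let $\mathcal F(\theta)=F\theta$. By [1, Theorem 1], or directly from (5),

$$D_n^{-1}=(1-\tau)^nD_0^{-1}+\big(1-(1-\tau)^n\big)Q^THQ.\tag{6}$$

Let $P_\perp$ be the orthogonal projector onto $(F\mathcal Q)^\perp$, and set

$$E=P_\perp F,\qquad \mathcal R=\operatorname{Range}E,\qquad S=E^TE .$$

Thus $EQ=0$ and $S_{jj}=\min_{q\in\mathcal Q}\|e_j-q\|_H^2$.

In (4) we have $Y^a=FZ^a=[F\widehat Z,\;ER_n\widehat Z]$. Since $x-Fm^*\perp\operatorname{Range}F$,

$$F(m_{n+1}-m^*)=(I+\tau Y^aY^{aT})^{-1}F(m_n-m^*).$$

The two blocks of $Y^a$ have ranges in the orthogonal spaces $F\mathcal Q$ and $\mathcal R$. Hence the complementary error $h_n=E(m_n-m^*)$ obeys

$$h_{n+1}=(I+G_n)^{-1}h_n,\qquad G_n=t\,ER_nC_nR_nE^T.\tag{7}$$

The component in $F\mathcal Q$ evolves as it would without dropout, and is $O((1-\tau)^n)$ by [1, Theorem 1]. Therefore

$$\Phi(m_n)-\Phi^*=\tfrac12\|h_n\|^2+O\big((1-\tau)^{2n}\big),$$

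with a deterministic remainder. It remains to study $h_n$.

## 4. Theoretical Analysis

Expectations are taken over the masks. We assume $\mathcal R\ne\{0\}$, since otherwise $h_n=0$. Every $h_0\in\mathcal R$ arises from some data, so we define the true rate as

$$\beta_\infty=\liminf_{n\to\infty}\Big(-\frac1n\log\sup_{h_0\in\mathcal R,\ \|h_0\|=1}\mathbb E\|h_n\|^2\Big).$$

### 4.1 Arbitrary initial ensembles

For an $r\times r$ matrix $D\succ0$, define the diagonal matrix $\Lambda(D)$ by

$$\Lambda(D)_{jj}=v\max_{0\ne z\in\mathcal Q}\frac{z_j^2}{\|Q^Tz\|^2_{D^{-1}}+(1-v)\|z\|^2_{\operatorname{Diag}S}}.\tag{8}$$

For diagonal $\Lambda\succeq0$, put $\mathsf a(\Lambda)=\min\{\|F^Th\|_\Lambda^2:h\in\mathcal R,\ \|h\|=1\}$. If $F$ is injective, the substitution $g=F^Th$ gives

$$\mathsf a(\Lambda)=\min_{0\neq g\perp\mathcal Q}\frac{\|g\|_\Lambda^2}{\|g\|^2_{H^{-1}}}.\tag{9}$$

Set $\alpha_n=\mathsf a(\Lambda(tD_n))$. Since $\max\{1,1/t\}\le1/\tau$, equation (6) shows that every nonzero $z\in\mathcal Q$ satisfies

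$$\Lambda(tD_n)_{jj}\ge\frac{v\tau\,z_j^2}{\|z\|_H^2+(1-\tau)^n\|z\|^2_{C_0^\dagger}+\|z\|^2_{\operatorname{Diag}S}}.\tag{10}$$

The proof in [1] passes through a norm bound that holds for every mask. The next lemma avoids that step.

**Lemma 1 (Averaged resolvent).** *Let $D\succ0$, let $R$ be a mask, and put $G=ERQDQ^TRE^T$. Then*

$$\mathbb E(I+G)^{-1}\preceq\big(I+E\Lambda(D)E^T\big)^{-1}.$$

*Proof.* The zero mask gives the largest possible resolvent, $I$. It therefore suffices to treat unconditioned masks. The identity $h^T(I+XX^T)^{-1}h=\min_w\{\|h-Xw\|^2+\|w\|^2\}$ gives

$$h^T(I+G)^{-1}h=\min_{z\in\mathcal Q}\big\{\|h-ERz\|^2+\|Q^Tz\|_{D^{-1}}^2\big\}.\tag{11}$$

Let $\xi_i=R_{ii}-\lambda$. For each covered $j$, let $z^j$ attain the maximum in (8), normalized by $z^j_j=1$. Put $z^j=0$ for the other $j$. Given $y$ supported on the covered coordinates, we test (11) with

$$z=v^{-1}\sum_j\xi_jy_jz^j .$$

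Write $u_{ij}=y_jz^j_iEe_i$. Because $Ez=0$,

$$ERz=\frac1v\sum_{i,j}\xi_i\xi_ju_{ij}=Ey+\frac1v\sum_i(\xi_i^2-v)u_{ii}+\frac1v\sum_{i<j}\xi_i\xi_j(u_{ij}+u_{ji}).$$

The variables $\xi_i^2-v$ and $\xi_i\xi_j$ ($i<j$) are centered and mutually uncorrelated, with variances $v(1-4v)$ and $v^2$. Since $\max\{1-4v,2v\}\le1-v$,

$$\mathbb E\|h-ERz\|^2\le\|h-Ey\|^2+\frac{1-v}{v}\sum_jy_j^2\|z^j\|^2_{\operatorname{Diag}S}.$$

Also $\mathbb E\|Q^Tz\|^2_{D^{-1}}=v^{-1}\sum_jy_j^2\|Q^Tz^j\|^2_{D^{-1}}$. Adding the two yields

$$h^T\mathbb E(I+G)^{-1}h\le\|h-Ey\|^2+\sum_{j\text{ covered}}\frac{y_j^2}{\Lambda(D)_{jj}}.$$

The minimum of the right side over $y$ is $h^T(I+E\Lambda(D)E^T)^{-1}h$. ∎

**Theorem 1 (Contraction for arbitrary ensembles).** *For every linear problem and initial ensemble, the following hold.*

*(i) **Mean-square contraction.** $\mathbb E\|h_n\|^2\le\|h_0\|^2\prod_{i<n}(1+\alpha_i)^{-1}$.*

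*(ii) **Comparison with [1].** We have $(1+\alpha_n)^{-1}\le1-\beta_0$, where*

$$\beta_0=\frac{v\,\ell_Q\,\sigma_{\min}^2}{\sigma_{\max}^2+\max\{\|D_0^{-1}\|,\sigma_{\max}^2\}/\tau},\qquad \ell_Q=\min_j\|Q^Te_j\|^2,$$

*is the constant obtained in the proof of [1, Theorem 2].*

*(iii) **Exact criterion.** If the columns $Fe_j$ with $j$ covered span $\operatorname{Range}F$, then $\inf_n\alpha_n>0$. Otherwise there are data for which $h_n=h_0\ne0$ for all $n$.*

*(iv) **Converse bound.** If $Q^THQ\succ0$ and $C_\infty=Q(Q^THQ)^{-1}Q^T$, then*

$$\beta_\infty\le2\bar\alpha,\qquad\bar\alpha=\frac{vt}{p}\,\mathsf a(\operatorname{Diag}C_\infty).$$

*Proof.* For (i), equation (7) gives $\|h_{n+1}\|^2\le h_n^T(I+G_n)^{-1}h_n$. Condition on the earlier masks and apply Lemma 1 with $D=tD_n$. The matrix $E\Lambda(tD_n)E^T$ preserves $\mathcal R$, and its least eigenvalue there is $\alpha_n$.

For (ii), put $M=\max\{\|D_0^{-1}\|,\sigma_{\max}^2\}$. Then $D_n^{-1}\preceq MI$ and $S_{jj}\le\sigma_{\max}^2$, so

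$$\Lambda(tD_n)_{jj}\ge\frac{v\|Q^Te_j\|^2}{M/\tau+(1-v)\sigma_{\max}^2}.\tag{12}$$

On $\mathcal R$ we have $\|F^Th\|\ge\sigma_{\min}\|h\|$. Together with $\ell_Q\sigma_{\min}^2\le\sigma_{\max}^2$, this gives $1+1/\alpha_n\le1/\beta_0$ when $\ell_Q>0$. The case $\ell_Q=0$ is trivial.

For (iii), the spanning condition means that $F^Th$ has a nonzero covered coordinate for every nonzero $h\in\operatorname{Range}F$. The first claim follows from (12) and compactness. If the condition fails, take a nonzero $h_0\in\operatorname{Range}F$ orthogonal to the covered columns. Then $h_0\in\mathcal R$, and $C_nR_nF^Th_0=0$ for every mask. Hence $G_nh_0=0$.

For (iv), let $T_n$ be the restriction of $\mathbb E(I+G_n)^{-1}$ to $\mathcal R$. It is positive definite, and $\mathbb Eh_n=T_{n-1}\cdots T_0h_0$. By (6), $T_n$ converges geometrically to a symmetric limit $T_\infty$.

Since $EC_n=0$, we have $\mathbb EG_n=(vt/p)\,E(\operatorname{Diag}C_n)E^T$. Operator convexity of the inverse then gives $\varrho:=\|T_\infty\|\ge(1+\bar\alpha)^{-1}$.

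Choose $n_1$ with $\sum_{n\ge n_1}\|T_n-T_\infty\|\le\varrho/3$. Expanding the product gives

$$\|T_{n-1}\cdots T_{n_1}-T_\infty^{n-n_1}\|\le(e^{1/3}-1)\varrho^{n-n_1}\le\tfrac12\varrho^{n-n_1}.$$

The first $n_1$ factors are invertible, so $\|T_{n-1}\cdots T_0\|\ge c\varrho^n$ for some $c>0$. The claim follows from $\mathbb E\|h_n\|^2\ge\|\mathbb Eh_n\|^2$. ∎

### 4.2 Gaussian initial ensembles

Let $F$ be injective, with singular values $\sigma_1\ge\dots\ge\sigma_N>0$, and let $r=J-1$. For $0<s<N$, let $\gamma(s)$ be the unique positive solution of $\sum_i\min\{\sigma_i^2,\gamma\}=s\gamma$. Then $\gamma(s)>\sigma_N^2$, and

$$\gamma(s)=\min_{0\le k<s}\frac1{s-k}\sum_{i>k}\sigma_i^2 .\tag{13}$$

Indeed, $s\gamma\le k\gamma+\sum_{i>k}\sigma_i^2$ for every $k$, with equality when $k=\#\{i:\sigma_i^2>\gamma\}$.

Define the deterministic quantities

$$\Gamma=(H+\gamma I)^{-1},\qquad W_\gamma=\operatorname{Diag}\Gamma+\frac{r}{N\gamma}I,\qquad \psi(\gamma)=\min_{g\ne0}\frac{\|g\|^2_{W_\gamma}}{\|g\|^2_{H^{-1}}}.$$

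Thus $\psi(\gamma)$ is the least eigenvalue of $W_\gamma H$. The numbers $\omega_j=1-\gamma\Gamma_{jj}\in[0,1]$ are the ridge leverage scores. For $\gamma=\gamma(s)$, their sum is $\sum_i\sigma_i^2/(\sigma_i^2+\gamma)\le s$.

**Theorem 2 (The rate for Gaussian ensembles).** *For every $\vartheta\in(0,\frac12]$ there are constants $c,C>0$, depending only on $\vartheta$, with the following property. Let $F$ be injective and let the initial particles be independent $\mathcal N(\bar m,s_0^2I)$ vectors. Let $\delta\in(0,\frac12]$ and $C\log(N/\delta)\le r\le N/4$. Put*

$$\gamma_+=\gamma((1-\vartheta)r),\qquad\gamma_-=\gamma((1+\vartheta)r).$$

*Then (i) and (ii) hold with probability at least $1-\delta$ over the initial ensemble, and (iii) holds always.*

*(i) **Nonasymptotic contraction.** Let $n_0$ be the least $n\ge0$ with $(1-\tau)^n\le s_0^2\gamma_+$. For all data and all $n\ge n_0$,*

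$$\alpha_n\ge c\,v\tau\,\psi(\gamma_+),\qquad \mathbb E\|h_n\|^2\le e^{-c\,v\tau\,\psi(\gamma_+)(n-n_0)}\|h_0\|^2.$$

*(ii) **Two-sided rate.***

$$c\,v\tau\,\psi(\gamma_+)\le\beta_\infty\le\frac{C\,v\tau}{p(1-\tau)}\,\psi(\gamma_-).$$

*(iii) **Size of $\psi$.** Let $\gamma\in\{\gamma_+,\gamma_-\}$ and $b=\#\{j:\omega_j>\frac12\}$. Then $b\le3r$ and*

$$\frac{\sigma_N^2}{\gamma}\max\Big\{\frac1{2b+4},\frac rN\Big\}\le\psi(\gamma)\le\frac54\,\frac{\sigma_N^2}{\gamma}.$$

*If $H$ is diagonal, then $\psi(\gamma)\ge\sigma_N^2/(2\gamma)$.*

**Remark 1 (Sharpness).** The matrix $\gamma W_\gamma$ increases with $\gamma$, so $\psi(\gamma_-)\le(\gamma_+/\gamma_-)\psi(\gamma_+)$. If $\gamma_+\asymp\gamma_-$, $\tau\le\frac12$ and $\lambda\ge1/N$, the two sides of (ii) therefore agree up to constants, including their dependence on $\tau$ and $\lambda$. By (13) and (iii), for every $k<(1-\vartheta)r$ the rate has a lower bound that does not involve $\sigma_1,\dots,\sigma_k$. Finally, $n_0=0$ whenever $s_0\ge1/\sigma_N$. This includes ensembles drawn from an isotropic prior in (3).

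In the proof, $\lesssim$ hides constants that depend only on $\vartheta$. We call an event *likely* if it fails with probability at most $C'e^{-c'r}$, where $c',C'>0$ depend only on $\vartheta$. We intersect $O(N)$ likely events, which the lower bound on $r$ permits. We may assume $\vartheta\sqrt r\ge32$.

We use Gordon's inequalities [12], combined with Gaussian concentration, in the following form. Let $\Xi$ be a standard Gaussian matrix with $q$ columns and let $A$ be fixed. With probability at least $1-2e^{-u^2/2}$, all unit vectors $w$ satisfy $\big|\|A\Xi w\|-\|A\|_F\big|\le\|A\|(\sqrt q+1+u)$. Taking $u=\vartheta\sqrt r/16$, it is likely that

$$\big|\|A\Xi w\|-\|A\|_F\big|\le\|A\|\big(\sqrt q-1+\vartheta\sqrt r/8\big)\quad\text{for all unit }w.\tag{14}$$

Centering the particles gives $C_0=s_0^2\Omega\Omega^T/r$, with $\Omega\in\mathbb R^{N\times r}$ standard Gaussian. Hence $\mathcal Q=\operatorname{Range}\Omega$ and $\|\Omega w\|^2_{C_0^\dagger}=r\|w\|^2/s_0^2$.

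**Lemma 2 (Approximation from the ensemble subspace).** *Let $H'\succeq0$ be a fixed matrix with eigenvalues $\mu_1\ge\dots\ge\mu_N$. Suppose that $k\le(1-\vartheta)r+1$, $\mu_{k+1}\le\gamma'$ and $\sum_{i>k}\mu_i\le r\gamma'$. Let $\bar H'$ be obtained from $H'$ by replacing $\mu_1,\dots,\mu_k$ with $\gamma'$, and put $\varkappa=10/\vartheta$. For each fixed $y$, it is likely that some $w$ satisfies*

$$\|y-\Omega w\|_{H'}^2+r\gamma'\|w\|^2\le\varkappa\|y\|^2_{\bar H'}\le\varkappa\gamma'\|y\|^2.$$

*Proof.* In an eigenbasis of $H'$, split $y=(y_1,y_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after the first $k$ rows. Put $M_2=\operatorname{diag}(\mu_{k+1},\dots,\mu_N)$. Take $w=\Omega_1^\dagger y_1$, or $w=0$ if $k=0$.

By [13, Theorem 3.2.12], $\|w\|^2=y_1^T(\Omega_1\Omega_1^T)^{-1}y_1$ has the law of $\|y_1\|^2/\chi^2_{r-k+1}$. Since $r-k+1\ge\vartheta r$, inequality (14) makes $r\|w\|^2\le2\|y_1\|^2/\vartheta$ likely. The matrix $\Omega_2$ is independent of $w$, so (14) also makes $\|\Omega_2w\|^2_{M_2}\le2r\gamma'\|w\|^2$ likely.

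As $\Omega_1w=y_1$, the quantity to be bounded is at most

$$2\|y_2\|^2_{M_2}+5r\gamma'\|w\|^2\le2\|y_2\|^2_{M_2}+\varkappa\gamma'\|y_1\|^2.\qquad∎$$

*Proof of Theorem 2.* We begin with (iii), which the other parts use. The bound $b\le3r$ follows from $\sum_j\omega_j\le3r/2$. The inequalities

$$\frac{r}{N\gamma}I\preceq W_\gamma\preceq\frac5{4\gamma}I\tag{15}$$

give the upper bound and the term $r/N$.

Next consider the correlation matrix of $\Gamma$. Its block on the $b$ coordinates with $\omega_j>\frac12$ has trace $b$. Its block on the other coordinates has norm at most $2$, because $\Gamma\preceq I/\gamma$ and $\Gamma_{jj}\ge1/(2\gamma)$ there. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\Gamma\preceq(b+2)\operatorname{Diag}\Gamma$.

Since $\gamma>\sigma_N^2$, we also have $\Gamma\succeq\frac{\sigma_N^2}{2\gamma}H^{-1}$. This proves the lower bound. If $H$ is diagonal, then $\Gamma=\operatorname{Diag}\Gamma$ and the factor $b+2$ is not needed.

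For (i), let $\gamma=\gamma_+$ and $k=\#\{i:\sigma_i^2>\gamma\}$, so that $k<(1-\vartheta)r$.

*Step 1: the diagonal of $S$.* Let $\bar H$ be $H$ with its eigenvalues capped at $\gamma$. Its trace is $(1-\vartheta)r\gamma$. Apply Lemma 2 with $H'=H$, $\gamma'=\gamma$ and $y=e_1,\dots,e_N$. On the resulting events,

$$\operatorname{Diag}S\preceq\Delta:=\varkappa\operatorname{Diag}\bar H .$$

The matrix $\Delta$ is deterministic, with $\Delta\preceq\varkappa\gamma I$ and $\operatorname{tr}\Delta\le\varkappa r\gamma$.

*Step 2: a test vector for each coordinate.* Fix $j$ and let $y=\Gamma e_j$. Then $y_j=\Gamma_{jj}=\|y\|_H^2+\gamma\|y\|^2$. Define

$$H'=H+\Delta+\frac{8\varkappa^2}{y_j}e_je_j^T .$$

This is a matrix of rank at most $k+1$ plus a positive semidefinite matrix of norm at most $2\varkappa\gamma$ and trace at most $2\varkappa r\gamma$. By Weyl's inequalities, Lemma 2 applies with $k+1$ and $\gamma'=2\varkappa\gamma$. It yields $z=\Omega w$ with

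$$\|y-z\|_{H'}^2+r\gamma\|w\|^2\le2\varkappa^2\gamma\|y\|^2\le2\varkappa^2y_j .$$

The rank-one term in $H'$ forces $(y_j-z_j)^2\le y_j^2/4$, so $z_j\ge y_j/2$. Moreover, $\|y\|^2_{H+\Delta}\le\varkappa y_j$, and so

$$\|z\|^2_{H+\Delta}+r\gamma\|w\|^2\le2\varkappa y_j+4\varkappa^2y_j\le6\varkappa^2y_j.$$

For $n\ge n_0$ we have $(1-\tau)^n\|z\|^2_{C_0^\dagger}\le r\gamma\|w\|^2$. Insert $z$ into (10) and repeat for every $j$. This gives

$$\Lambda(tD_n)\succeq\frac{v\tau}{24\varkappa^2}\operatorname{Diag}\Gamma,\qquad n\ge n_0.\tag{16}$$

*Step 3: vectors orthogonal to $\mathcal Q$.* Let $B=\{j:\omega_j>1-\vartheta/2\}$. This set is deterministic, and $\sum_j\omega_j\le(1-\vartheta)r$ gives $|B|\le(1-\vartheta/2)r$.

Let $\Omega_B$ consist of the rows of $\Omega$ indexed by $B$. By (14), it is likely that $\|\Omega\|\le2\sqrt N$ and that $\|\Omega_B^Tu\|\ge\frac18\vartheta\sqrt r\,\|u\|$ for all $u$.

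If $g\perp\mathcal Q$, then $\Omega_B^Tg_B=-\Omega_{B^c}^Tg_{B^c}$, and therefore $\|g\|^2\lesssim(N/r)\|g_{B^c}\|^2$. Outside $B$ we have $\Gamma_{jj}\ge\vartheta/(2\gamma)$. Thus

$$\|g\|^2_{W_\gamma}\lesssim\|g\|^2_{\operatorname{Diag}\Gamma}\qquad\text{for all }g\perp\mathcal Q .$$

With (9) and (16), this gives $\alpha_n\gtrsim v\tau\psi(\gamma_+)$. Since $\psi(\gamma_+)\le5/4$, also $\log(1+\alpha_n)\gtrsim v\tau\psi(\gamma_+)$. Theorem 1(i) now proves (i) and the lower bound in (ii).

For the upper bound in (ii), let $\gamma=\gamma_-$, and redefine $\Gamma$ and $\bar H$ accordingly.

*Step 4: the diagonal of $C_\infty$.* Now $\operatorname{tr}\bar H=(1+\vartheta)r\gamma$ and $\|\bar H\|\le\gamma$. By (14), it is likely that every $z=\Omega w$ satisfies

$$\|z\|_H\ge\|z\|_{\bar H}\ge\big(\sqrt{1+\vartheta}-1-\vartheta/8\big)\sqrt{r\gamma}\,\|w\|\ge\tfrac14\vartheta\sqrt{r\gamma}\,\|w\| .$$

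For $y=\Gamma e_j$, it is also likely that $\|\Omega^Ty\|\le2\sqrt r\|y\|$. Since $z_j=z^T(H+\gamma I)y$,

$$|z_j|\le\|z\|_H\|y\|_H+\gamma\|w\|\,\|\Omega^Ty\|\le\|z\|_H\Big(\|y\|_H+\frac8\vartheta\sqrt\gamma\,\|y\|\Big).$$

Consequently, for every $j$,

$$(C_\infty)_{jj}=\max_{0\ne z\in\mathcal Q}\frac{z_j^2}{\|z\|_H^2}\lesssim\Gamma_{jj}.\tag{17}$$

*Step 5: a slow direction.* Let $y$ now be a deterministic unit vector attaining $\psi(\gamma)$. By (15) and (iii),

$$\frac rN\le\gamma\|y\|^2_{W_\gamma}=\gamma\psi(\gamma)\|y\|^2_{H^{-1}}\le\frac54\sigma_N^2\|y\|^2_{H^{-1}}.\tag{18}$$

Put $g=y-QQ^Ty$ and $\rho=\|Q^Ty\|^2$. By rotation invariance, $\rho$ has the law of $\sum_{i\le r}X_i^2/\sum_{i\le N}X_i^2$ for independent standard normal $X_i$. Hence $\rho\le2r/N\le\frac12$ is likely.

Write $g=(1-\rho)y-\zeta$. Then $\zeta\perp y$, $\|\zeta\|^2\le\rho$, and the direction of $\zeta$ is uniform on the sphere of $y^\perp$. By concentration on the sphere and (18), it is likely that

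$$|\zeta^TH^{-1}y|\le\tfrac1{10}\|\zeta\|\,\|H^{-1}y\|\le\frac1{10}\sqrt{\frac{2r}{N\sigma_N^2}}\,\|y\|_{H^{-1}}\le\tfrac14\|y\|^2_{H^{-1}}.$$

It follows that $g^TH^{-1}y\ge\frac14\|y\|^2_{H^{-1}}$, and so $\|g\|_{H^{-1}}\ge\frac14\|y\|_{H^{-1}}$. On the other hand,

$$\|g\|^2_{\operatorname{Diag}\Gamma}\le2\|y\|^2_{\operatorname{Diag}\Gamma}+2\rho/\gamma\le4\|y\|^2_{W_\gamma}.$$

Since $g\perp\mathcal Q$, equations (9) and (17) give $\mathsf a(\operatorname{Diag}C_\infty)\lesssim\psi(\gamma_-)$. Theorem 1(iv) completes the proof. ∎

### 4.3 The small-noise limit

For (3) with $1\le\operatorname{rank}\mathcal G<N$, the bound (2) is $O(\epsilon^2)$ at every ensemble size. The true rate has an exact threshold.

**Theorem 3 (Ensemble size for a noise-independent rate).** *Let $H$ be given by (3), with $k=\operatorname{rank}\mathcal G$, $1\le k<N$ and $2\le J\le N$. For Lebesgue-almost every initial ensemble, held fixed as $\epsilon$ varies, the following hold.*

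*(i) **Above the threshold.** If $J\ge k+2$, then $\inf_{\epsilon>0}\inf_{n\ge0}\alpha_n>0$. In particular, $\inf_{\epsilon>0}\beta_\infty>0$.*

*(ii) **Below the threshold.** If $J\le k+1$, then $\beta_\infty=O(\epsilon^2)$ as $\epsilon\to0$.*

*Proof.* For almost every ensemble, $r=J-1$ and $\operatorname{rank}(MQ)=\min\{\operatorname{rank}M,r\}$ for each of finitely many prescribed matrices $M$. We prescribe $\mathcal G$, the matrices obtained by appending a row $e_j^T$ to $\mathcal G$, and all coordinate restrictions.

For (i), we have $\mathcal G\mathcal Q=\operatorname{Range}\mathcal G$. For each $i$, choose $q_i\in\mathcal Q$ with $\mathcal G(e_i-q_i)=0$. Then $S_{ii}\le\|e_i-q_i\|^2_{\Sigma_0^{-1}}$ for all $\epsilon$.

Let $\mathcal I_0$ be the set of $j$ for which $e_j$ lies in the row space of $\mathcal G$, so $|\mathcal I_0|\le k$. For $j\notin\mathcal I_0$, the inequality $r\ge k+1$ provides $z\in\mathcal Q$ with $\mathcal Gz=0$ and $z_j=1$. For this $z$, the denominator in (10) is bounded uniformly in $n$ and $\epsilon$. Hence $\Lambda(tD_n)_{jj}\ge c>0$ for all $j\notin\mathcal I_0$, $n$ and $\epsilon$.

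The rows of $Q$ indexed by $\mathcal I_0$ are linearly independent, so no nonzero $g\perp\mathcal Q$ is supported on $\mathcal I_0$. Thus $\sum_{j\notin\mathcal I_0}g_j^2\ge c'\|g\|^2_{\Sigma_0}$ on $\mathcal Q^\perp$, for some $c'>0$. Since $H^{-1}\preceq\Sigma_0$, equation (9) gives $\alpha_n\ge cc'$.

For (ii), $\mathcal G$ is injective on $\mathcal Q$, so $\|C_\infty\|=O(\epsilon^2)$. Take $0\ne y\in\ker\mathcal G$ and put $g=y-QQ^Ty$, which is nonzero. Then

$$\|g\|^2_{H^{-1}}\ge\frac{(g^Ty)^2}{\|y\|_H^2}=\frac{\|g\|^4}{\|y\|^2_{\Sigma_0^{-1}}},$$

independently of $\epsilon$. Apply (9) and Theorem 1(iv). ∎

### 4.4 Nonlinear forward maps

The ensemble does not collapse, so for a nonlinear map its finite differences carry a persistent error. This error can be controlled through the inputs of the algorithm. We run IPD-EAKI with noise covariance $\epsilon^2\Sigma_\nu$ and initial anomalies $\epsilon Z_0$. The minimizers are unchanged, and $\Phi$ still denotes the unscaled objective.

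Let $f=\mathcal F-x$ be differentiable. Fix $\bar e\in(0,\infty]$ and suppose that $m_0\in\mathcal U=\{\Phi-\Phi^*\le\bar e\}$. We assume that there are a matrix $H\succ0$ and constants $L_1>0$, $\chi\ge1$, $L\ge1$ and $\mu\in(0,1]$ such that, for all $m\in\mathcal U$:

- **(A1)** $\|f(m+d)-f(m)-f'(m)d\|\le L_1\|d\|^2$ whenever $\|d\|\le1$.
- **(A2)** $\chi^{-1}H\preceq f'(m)^Tf'(m)\preceq H$.
- **(A3)** $\Phi(m+d)\le\Phi(m)+\nabla\Phi(m)^Td+\frac L2\|f'(m)d\|^2$ whenever $\|f'(m)d\|\le2\|f(m)\|$.
- **(A4)** $\|\nabla\Phi(m)\|^2_{H^{-1}}\ge2\mu(\Phi(m)-\Phi^*)$.

The first three hold automatically if $f\in C^2$, $\mathcal U$ is compact and $f'$ is injective on $\mathcal U$. The fourth is the Polyak–Łojasiewicz inequality.

Define $E$, $S$, $\Lambda$ and $\mathsf a$ from the reference matrix $F=H^{1/2}$, and put $\alpha_*=\mathsf a\big(\Lambda((Q^THQ)^{-1})\big)$.

**Theorem 4 (Nonlinear convergence at small spread).** *Assume (A1)–(A4). Suppose that $r=J-1<N$, every coordinate is covered, and $Z_0$ is scaled so that $D_0^{-1}\preceq Q^THQ$. Suppose also that*

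$$L\le\tfrac32\qquad\text{or}\qquad t\le\frac1{2\chi L\|H\|\,\|C_0\|}.\tag{19}$$

*Let $\Delta_n=\Phi(m_n)-\Phi^*$, let $\nu$ be the first $n$ with $m_n\notin\mathcal U$, and set*

$$\beta=\frac{\mu\tau}{48\chi}\,\frac{\alpha_*}{1+\alpha_*}>0 .$$

*There are $\epsilon_0,C_1>0$, independent of $n$ and $\epsilon$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(i) **Objective convergence.***

$$\mathbb E[\Delta_n\mathbf 1_{n\le\nu}]\le(1-\beta)^n\Delta_0+C_1\epsilon^2\Phi^*/\beta .$$

*If the assumptions hold globally ($\bar e=\infty$), the indicator equals one.*

*(ii) **Exit probability.** $\mathbb P(\nu\le n)\le(\Delta_0+nC_1\epsilon^2\Phi^*)/\bar e$.*

*(iii) **Zero residual.** If $\Phi^*=0$, then $\Phi(m_n)=O((1-\beta)^n)$ with probability at least $1-\Delta_0/\bar e$.*

**Remark 2.** The number $\alpha_*$ is the limit of $\alpha_n$ for the reference linear problem at $\tau=\frac12$. For a Gaussian ensemble as in Theorem 2, drawn independently of $H$, it is at least a constant times $v\psi(\gamma_+)$ with probability $1-\delta$. When $L\le\frac32$, no restriction on $\tau$ is needed, and the linear lower bound persists up to a factor of order $\mu/\chi$. The constants $\epsilon_0$ and $C_1$ are not explicit and may depend on all other data.

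*Proof.* Divide all anomaly matrices by $\epsilon$. The iteration becomes (4)–(5) with $\mathcal Y(Z)$ replaced by $\epsilon^{-1}\mathcal Y(\epsilon Z)$. All anomaly matrices annihilate the all-ones vector. We restrict them to its orthogonal complement, so that they have $r$ columns.

We work on $\{n<\nu\}$ and write $F_n=f'(m_n)$, $H_n=F_n^TF_n$ and $g=\nabla\Phi(m_n)=F_n^Tf(m_n)$.

*Step 1: the covariance.* We show by induction that, for small $\epsilon$,

$$(2\chi)^{-1}D_0^{-1}\preceq D_n^{-1}\preceq2Q^THQ.\tag{20}$$

This holds for $n=0$. Given (20), write $\widehat Z=QV$. Both $V$ and $V^{-1}$ are bounded independently of $n$ and $\epsilon$. By (A1),

$$\widehat Y=F_n\widehat Z+O(\epsilon),\qquad\widetilde Y=F_nR_n\widehat Z+O(\epsilon),\tag{21}$$

uniformly in $n$ and the masks. Equation (5) gives

$$D_{n+1}^{-1}=(1-\tau)D_n^{-1}+\tau(\widehat YV^{-1})^T(\widehat YV^{-1}).$$

Here $\widehat YV^{-1}=F_nQ+O(\epsilon)$. By (A2), the last Gram matrix lies between $(2\chi)^{-1}Q^THQ$ and $2Q^THQ$ for small $\epsilon$. This closes the induction.

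*Step 2: the gain.* The gain $K_n$ is a smooth function of $(\widehat Z,\widehat Y,\widetilde Y)$ wherever $\widehat Y$ has full column rank. By (A2) and (20), the triples $(\widehat Z,F_n\widehat Z,F_nR_n\widehat Z)$ stay in a fixed compact subset of that region. Hence (21) gives $K_n=BF_n^T+O(\epsilon)$, where

$$B=X(\tau^{-1}I+X^TH_nX)^{-1}X^T,\qquad X=[\widehat Z,Z^\perp].$$

Here $Z^\perp$ is $R_n\widehat Z$ minus its $H_n$-orthogonal projection onto $\mathcal Q$. Therefore

$$m_{n+1}-m_n=-Bg+e,\qquad\|e\|_H\le C_2\epsilon\|f(m_n)\|,\tag{22}$$

with a uniform constant $C_2$.

Put $\varpi=\|F_nBF_n^T\|$. Then $BH_nB\preceq\varpi B$ and $\varpi\le\min\{1,\tau\|F_nX\|^2\}$. The two blocks of $F_nX$ have orthogonal ranges. Together with (20), this gives

$$\tau\|F_nX\|^2\le t\|H\|\|C_n\|\le2\chi t\|H\|\|C_0\| .$$

In both cases of (19), $L\varpi\le\frac32$.

*Step 3: the expected gain.* We have

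$$g^TBg=\max_{u,w}\big\{2g^Td-\|d\|^2_{H_n}-\tau^{-1}(\|u\|^2+\|w\|^2)\big\},\qquad d=\widehat Zu+Z^\perp w .$$

Given $q,z\in\mathcal Q$, choose $w$ with $\widehat Zw=z$, and then $u$ with $d=q+R_nz$. By (20), (A2) and $H_n$-orthogonality,

$$\|w\|^2\le2\|z\|_H^2,\qquad\|u\|^2\le2\chi\|\widehat Zu\|^2_{H_n}\le2\chi\|d\|^2_{H_n}.$$

The subtracted terms are thus at most $(3\chi/\tau)(\|d\|_H^2+\|z\|_H^2)$. Rescale $(q,z)$, put $h=H^{-1/2}g$, and maximize over $q$. This gives

$$g^TBg\ge\frac{\tau}{3\chi}\Big(\|h\|^2-\min_{z\in\mathcal Q}\big\{\|P_\perp h-ER_nz\|^2+\|z\|_H^2\big\}\Big).$$

By (11) and Lemma 1 with $D=(Q^THQ)^{-1}$, the expected minimum is at most $\|h\|^2/(1+\alpha_*)$. Writing $\mathbb E_n$ for expectation over $R_n$, we obtain

$$\mathbb E_n\,g^TBg\ge a\|g\|^2_{H^{-1}},\qquad a=\frac{\tau\alpha_*}{3\chi(1+\alpha_*)}.\tag{23}$$

Every coordinate is covered, so (8) and (9) give $\alpha_*>0$.

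*Step 4: descent.* If $C_2\epsilon\le1$, the step $d$ in (22) satisfies $\|F_nd\|\le2\|f(m_n)\|$, so (A3) applies. We use

$$\|F_nd\|^2\le\tfrac76\varpi\,g^TBg+7\|e\|_H^2,\qquad g^Te\le\frac a{16}\|g\|^2_{H^{-1}}+\frac4a\|e\|_H^2 .$$

Since $L\varpi\le\frac32$, there is a uniform constant $C_1$ with

$$\Delta_{n+1}-\Delta_n\le-\tfrac18g^TBg+\frac a{16}\|g\|^2_{H^{-1}}+C_1\epsilon^2\Phi(m_n).$$

Apply (23) and (A4), and note that $\beta=a\mu/16$. If $C_1\epsilon^2\le\beta$, then on $\{n<\nu\}$,

$$\mathbb E_n\Delta_{n+1}\le(1-\beta)\Delta_n+C_1\epsilon^2\Phi^*.$$

Iterating proves (i). The same inequality gives $\mathbb E\Delta_{\min(n,\nu)}\le\Delta_0+nC_1\epsilon^2\Phi^*$, and Markov's inequality proves (ii).

If $\Phi^*=0$, then $(1-\beta)^{-n}\Delta_n\mathbf 1_{n\le\nu}$ is a nonnegative supermartingale, and is therefore almost surely bounded. By (ii), $\mathbb P(\nu=\infty)\ge1-\Delta_0/\bar e$. This proves (iii). ∎

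## 5. Examples

These examples are analytical; no numerical experiments were run. In Sections 5.1 and 5.2 we fix $\tau$ and $\lambda$, take $\vartheta=\frac12$, and work on the event of Theorem 2.

### 5.1 Polynomially decaying spectra

Let $\sigma_i^2\asymp i^{-s}$ with $s>1$. Equation (13) gives $\gamma_+\asymp\gamma_-\asymp J^{-s}$.

Suppose that $H$ is diagonal or circulant. In the circulant case, all $\omega_j$ are equal and at most $3r/(2N)<\frac12$, so $b=0$. In either case,

$$\beta_\infty\asymp(J/N)^s,\qquad\text{whereas}\qquad\beta_0=O(JN^{-s-1}).$$

An iteration costs $2J+1$ forward evaluations. Reducing the complementary error by a constant factor thus costs, asymptotically, of order $N(N/J)^{s-1}$ evaluations. A larger ensemble lowers the total work, which (2) does not detect.

### 5.2 A few accurate observations

Take (3) with $\Sigma_0=I$ and $1\le k=\operatorname{rank}\mathcal G\le r/4$. Then $\sigma_N=1$, and $\gamma_+\asymp\gamma_-\asymp N/J$ uniformly in $\epsilon$. Theorem 2 gives

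$$c\max\Big\{\frac1N,\frac{J^2}{N^2}\Big\}\le\beta_\infty\le C\,\frac JN,$$

with constants independent of the noise level. Both ends are attained by matrices with the same spectrum.

Let $k=\lfloor r/4\rfloor$, $\epsilon^{-2}\ge N$ and $H=I+\epsilon^{-2}P$, where $P$ is an orthogonal projector of rank $k$. If $P$ is diagonal, Theorem 2 gives $\beta_\infty\asymp J/N$.

Now let $P$ project onto the zero-sum vectors supported on the first $k+1$ coordinates. On those coordinates,

$$\Gamma_{jj}\le\frac1{(k+1)\gamma_-}+\frac1N=O(1/N).$$

Their normalized indicator $y$ satisfies $Hy=y$, so $\psi(\gamma_-)\le\|y\|^2_{W_{\gamma_-}}=O(N^{-1}+J^2N^{-2})$. Hence $\beta_\infty\asymp\max\{N^{-1},J^2N^{-2}\}$. The dependence of $\psi$ on the coordinate system is therefore a property of the algorithm.

### 5.3 The monotone cubic benchmark

One nonlinear test in [1] is $f(\theta)=\phi(U\theta)-\phi(U\theta^*)$, where $U$ is orthogonal and $\phi(z)=z+2z^3$ acts componentwise. Since $\phi'\ge1$, we have $\|f(\theta)\|\ge\|\theta-\theta^*\|$, $\sigma_{\min}(f')\ge1$ and $\|\nabla\Phi\|^2\ge2\Phi$.

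Thus (A1)–(A4) hold on every sublevel set with $\bar e<\infty$, and $\Phi^*=0$. Given any starting mean and any $\delta\in(0,1)$, choose $\bar e>\Delta_0/\delta$. For an ensemble as in Theorem 4 and sufficiently small $\tau$ and $\epsilon$, the mean converges exponentially to $\theta^*$ with probability at least $1-\delta$.

## 6. Conclusion

For injective linear problems and Gaussian ensembles in the stated size range, the complementary rate of IPD-EAKI is governed by the smallest singular value, a spectral tail, and the diagonal of a regularized inverse Hessian. The averaged resolvent estimate behind this result also gives the threshold $J=k+2$ for a noise-independent rate, and a nonlinear convergence theorem. The nonlinear result requires a small ensemble spread, and convergence at arbitrary spread is not addressed here.
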